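# Itemizing the Likelihood: Outcome Indistinguishability is PSPACE-Hard for Models that Report Next-Bit Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generative model is Outcome Indistinguishable (OI) if no test in a given family can tell its outcomes from Nature's, even when shown the model's prediction. Dwork et al. (ALT 2022) learn such models in time that scales with the number of possible outcomes. We study when this cost can be avoided, and find that the answer depends sharply on what the model reports.

Suppose that each individual's outcome is an $N$-bit string whose law is pointwise within a factor of two of i.i.d. coins of known bias. Let the model report the probability of the whole string, to inverse-polynomial relative accuracy. Then OI against polynomially many efficient tests can be learned in polynomial time, even if the tests may resample from the model. Now let the model report the $N$ next-bit probabilities whose product is that probability. Then polynomial-size OI models always exist *if and only if* $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, and can always be learned in polynomial time if and only if $\mathsf{PSPACE}=\mathsf{BPP}$. Hardness holds at inverse-polynomial advantage, for a single test that sees one outcome and never queries the model.

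We also identify which assumptions on individuals' outcome distributions make black-box generation efficient when only whole-outcome likelihoods are reported. Up to polynomial factors, the cost is governed by approximate coverage by a base distribution.

**Keywords:** Indistinguishability, Generative Models, Autoregressive Models, Interactive Proofs

## 1. Introduction

Outcome Indistinguishability (Dwork et al., 2021) judges a predictor by whether it can be refuted. A distinguisher receives an individual, the prediction for that individual, and an outcome. It must guess whether the outcome came from Nature or was sampled from the prediction.

The central theorem about this "sample-access" notion is that irrefutable predictors are cheap. For binary outcomes, one always exists whose size is polynomial in the size of the distinguishers and the inverse advantage, however complex Nature may be. The same principle underlies multicalibration (Hébert-Johnson et al., 2018) and the regularity lemma of Trevisan et al. (2009).

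Dwork et al. (2022) extended OI to general outcome spaces $\mathcal Y$. Their sample complexity is logarithmic in $|\mathcal Y|$, but generating one outcome from their model takes time proportional to $|\mathcal Y|$. This is prohibitive when an outcome is a document or a medical history. They point to two possible remedies: exploiting structure in the outcome distributions, and choosing a representation that supports efficient sampling and reweighting. They leave open how far either can go.

### 1.1. Our Contributions

We determine which structure helps, and show that representation can separate polynomial time from polynomial space even when that structure is present.

We compare two ways in which a model can describe its prediction for an outcome $y=y_1\cdots y_N$. A *likelihood model* reports the probability of $y$. An *autoregressive model*, such as a language model, itemizes this probability by reporting the conditional probability of each $y_i$ given the preceding bits. Call Nature *nearly i.i.d.* if every individual's outcome law is pointwise within a factor of two of independent coins with a common, known bias.

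| What the distinguisher is shown | Polynomial-size OI models for all nearly i.i.d. Natures |
|---|---|
| The approximate likelihood of $y$, and fresh model samples with their likelihoods | Always exist |
| The next-bit probabilities along $y$ | Exist if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ |

### 1.2. Autoregressive Models

An autoregressive model is a sequence of Bernoulli predictors, so one might expect it to inherit the efficiency of Bernoulli OI. Our main result says that it does not.

**Theorem 1 (Informal)** *Suppose distinguishers see the next-bit probabilities along the given outcome. Autoregressive $\varepsilon$-OI models of size polynomial in the input and outcome lengths, the distinguisher size and $1/\varepsilon$ always exist if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. They can be learned in polynomial time if and only if $\mathsf{PSPACE}=\mathsf{BPP}$. Hardness holds for one distinguisher and a nearly i.i.d. Nature.*

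The hard Nature can itself be an efficient autoregressive model, larger by only a fixed polynomial factor than the models it defeats. The lower bound applies to every model circuit, however it was obtained.

### 1.3. Structured Outcome Distributions

For a family $\mathcal F$ of outcome distributions, its *coverage number* $\mathrm{cov}_\xi(\mathcal F)$ is the least $C$ such that, for some base distribution $\pi$, each member of $\mathcal F$ has at most $\xi$ mass in excess of $C\pi$.

**Theorem 2 (Informal)** *Suppose every individual's outcome law lies in $\mathcal F$. Given the base distribution, one can learn a likelihood model with advantage $\xi+\varepsilon$. It generates an outcome using a number of distinguisher calls polynomial in $\mathrm{cov}_\xi(\mathcal F)$, the length of an individual, and the accuracy and resampling parameters. Conversely, on large populations, black-box generators making fewer than about $\mathrm{cov}_\xi(\mathcal F)$ calls cannot guarantee expected advantage appreciably below $\xi$.*

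Propositions 7 and 8 are the formal statements. A family containing all point masses has coverage number at least $(1-\xi)|\mathcal Y|$. So sparsity, or independence across coordinates, gives essentially no black-box saving. A nearly i.i.d. Nature has coverage number at most two.

## 2. Technical Overview

### 2.1. Turning a Model into a Prover

We start from a $\mathsf{PSPACE}$-hard *ladder* of low-degree polynomials $f_0,\dots,f_L$. The polynomial $f_0$ is easy, and each value of $f_\lambda$ is determined by two values of $f_{\lambda-1}$. Nature multiplies the biases of its coins by factors $1\pm\gamma$, with signs that spell out tables of values of these polynomials. For tiny $\gamma$, an outcome says almost nothing about the tables. An accurate model, however, displays them in its probabilities.

The distinguisher would like to climb the ladder. It can audit level 1 unaided, so the model must display level 1. It then uses that display to audit level 2, and so on.

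**The model can withhold evidence.** The model sees which entry is being audited, and how that coin landed, before it supplies the values needed for the audit. It can fall silent or lie selectively, and it can correlate this choice with its errors elsewhere in the string. Spoiling one audit can therefore change the advantage by as much as the *entire* statistical distance between the model and Nature. A direct induction loses a factor at every level, and so needs exponentially small advantage.

**Cumulative proofs.** We run $H$ rounds, each with a table for every level. Each table restricts $f_\lambda$ to a curve through *all* points queried at that level so far. A model that resumes displaying correct tables thus answers every question it previously avoided. Random challenges let the distinguisher discard false tables. As a result, the model can spoil at most $L^2$ audits, however large $H$ is.

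**Sparse coins.** The tables are long, so they could create too much statistical distance. We make the coins so biased that most tables contain no 1, and audit a table at its first 1. The model still has to report a probability at every position, but the total distance is only $O(\gamma\sqrt H)$.

Spoiled audits are then worth $O(L^2\gamma\sqrt H)$. Displaying wrong tables in a constant fraction of rounds costs the model about $\gamma H/L$, up to a logarithm. For polynomially large $H$, the second quantity dominates.

### 2.2. Learning Likelihood Models

We maintain a bounded density relative to the base distribution and update it by projected gradient steps. Normalization and resampling would ordinarily call the previous model many times, causing exponential growth. We fix the randomness for both operations. For each individual, all rounds then refer to one polynomial-size list of auxiliary outcomes, on which the densities can be computed in order.

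Next-bit probabilities escape this argument. Estimating them requires completions of each prefix of $y$, then completions of prefixes of those completions, and so on.

### 2.3. Related Works and Discussion

The closest result is the lower bound of Dwork et al. (2021) for *oracle-access* OI, which assumes $\mathsf{BPP}\ne\mathsf{PSPACE}$. The plan of forcing a predictor up a hierarchy of hard functions is theirs. An oracle's answers cannot depend on the audit in progress, so selective withholding does not arise there. Theorem 1 obtains hardness from sample access, which they prove is easy for one bit.

Fortnow and Vohra (2009) used interactive proofs to build efficient forecast tests that an uninformed forecaster can pass only by solving hard problems. The idea of treating a forecaster as a prover is theirs. Their setting places no density restriction on Nature, which may put a proof in the outcomes themselves. Our outcomes are nearly independent coins, and the same Natures are easy under the likelihood view.

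The algebraic tools are standard. We use arithmetization (Lund et al., 1992; Shamir, 1992), curves through many points (Arora et al., 1998), and self-correction (Beaver and Feigenbaum, 1990; Gemmell and Sudan, 1992). Ladders and the bootstrapping of a learner follow Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007).

Lin et al. (2021) and Arnon et al. (2026) prove limits on the distributions that autoregressive samplers can produce. Risteski and Vuong (2026) give cryptographic hardness of learning to sample. Here the model need only fool one known test.

On the positive side, Proposition 7 extends the dense-distribution simulator of Trevisan et al. (2009) to conditional models whose tests see likelihoods and resamples. Proposition 8 is akin to the black-box lower bound of Chen et al. (2018) for unrestricted outcomes. Farina and Perdomo (2026) give efficient online OI generation for particular classes of tests.

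Our lower bound uses inverse-polynomial advantage, a fixed order of generation, and heavily biased coins. We do not settle the cases of nearly fair coins or of models that choose their own order.

## 3. Preliminaries

**Individuals and outcomes.** The sets $\mathcal X$ and $\mathcal Y$ are finite. Nature $\mathcal D^*$ is a distribution on $\mathcal X\times\mathcal Y$, with conditional laws $\mathcal D^*_x$. A model $\mathcal M$ assigns a law $\mathcal M(\cdot\mid x)$ to each individual. The distribution $\mathcal D(\mathcal M)$ draws $x$ from Nature and $y$ from $\mathcal M(\cdot\mid x)$.

**Distinguishers.** The *view* $V_{\mathcal M}(x,y)$ is what a distinguisher is told about the prediction when it receives $(x,y)$. A distinguisher is a circuit that outputs its acceptance probability as a binary fraction.

**Definition 3 (Generative OI)** *The advantage of $A$ against $\mathcal M$ is*
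$$\mathrm{adv}(A,\mathcal M)=\mathop{\mathbf E}_{\mathcal D^*}\big[A(x,y;V_{\mathcal M}(x,y))\big]-\mathop{\mathbf E}_{\mathcal D(\mathcal M)}\big[A(x,y;V_{\mathcal M}(x,y))\big].$$
*The model is $(\mathcal A,\varepsilon)$-OI if $|\mathrm{adv}(A,\mathcal M)|\le\varepsilon$ for all $A\in\mathcal A$.*

**Decoding.** We use the algorithm of Welch and Berlekamp (1986). Given values at $q$ distinct points of a finite field and integers $e,d$ with $2e+d<q$, it runs in polynomial time. It finds the unique polynomial of degree at most $d$ that disagrees with at most $e$ values, if there is one.

## 4. Defining Representations and Structure

**Definition 4 (Likelihood Model)** *A $\delta$-likelihood model consists of a sampler for $\mathcal M(\cdot\mid x)$ and a deterministic evaluator $\widehat{\mathcal M}$ such that, for all $x,y$,*
$$(1-\delta)\mathcal M(y\mid x)\le\widehat{\mathcal M}(y\mid x)\le(1+\delta)\mathcal M(y\mid x).$$
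*Its view with $k$ resamples contains $\widehat{\mathcal M}(y\mid x)$, together with $k$ fresh samples from $\mathcal M(\cdot\mid x)$ and their values under $\widehat{\mathcal M}$.*

**Definition 5 (Autoregressive Model)** *For $\mathcal Y=\{0,1\}^N$, an autoregressive model is a circuit mapping $(x,y_{<i})$ to a rational $p_i\in[0,1]$. It generates each bit in turn as $y_i\sim\mathrm{Ber}(p_i)$. Its view is $(p_1,\dots,p_N)$, evaluated along the given outcome. A distinguisher reads some number of leading bits of each $p_i$.*

Dwork et al. (2022) give the distinguisher the entire representation of $\mathcal M(\cdot\mid x)$, from which these views can be computed. Restricting the view strengthens our lower bound. Our upper bounds concern only the stated views.

**Definition 6 (Coverage)** *Let $\mathrm{ex}_C(F,\pi)=\sum_y(F(y)-C\pi(y))_+$. For $\mathcal F\subseteq\Delta(\mathcal Y)$, define*
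$$\mathrm{cov}_\xi(\mathcal F)=\inf\{C\ge1:\ \exists\pi\in\Delta(\mathcal Y)\ \forall F\in\mathcal F,\ \mathrm{ex}_C(F,\pi)\le\xi\}.$$
*Nature is nearly i.i.d. if $\pi(y)/2\le\mathcal D^*_x(y)\le2\pi(y)$ for all $x,y$, where $\pi=\mathrm{Ber}(\beta)^N$ for a known power of two $\beta\in[1/N,1/2]$.*

## 5. Learning OI Likelihood Models

Let $(\pi_x)_{x\in\mathcal X}$ be a base model that we can sample and evaluate.

**Proposition 7 (Coverage suffices)** *Let $C,k\ge1$, $\xi\ge0$ and $\varepsilon,\delta\in(0,1/2)$, and suppose $\mathbf E_x[\mathrm{ex}_C(\mathcal D^*_x,\pi_x)]\le\xi$. Let $\mathcal A$ be a finite family of distinguishers with $k$ resamples. There is a learner that uses $\mathrm{poly}(C,1/\varepsilon)\log(2|\mathcal A|)$ samples and, with probability at least $1-\varepsilon$, returns a $\delta$-likelihood model that is $(\mathcal A,\xi+\varepsilon)$-OI.*

*Evaluation takes $\mathrm{poly}(C,k,1/\varepsilon,1/\delta,\log|\mathcal X|)$ arithmetic operations and calls to the base model and distinguishers. Sampling has a bound of the same form in expectation. Learning is polynomial in these parameters and $|\mathcal A|$.*

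For a weight function $w_t:\mathcal X\times\mathcal Y\to[0,C]$, put
$$Z_t(x)=\mathop{\mathbf E}_{y\sim\pi_x}[w_t(x,y)],\qquad \widehat{\mathcal M}_t=w_t\pi_x,\qquad \mathcal M_t=w_t\pi_x/Z_t.$$
We sample $\mathcal M_t$ by proposing $y\sim\pi_x$ and accepting with probability $w_t(x,y)/C$. Below, $\mathrm{clip}$ is projection onto $[0,C]$.

> **Likelihood Model Learning Algorithm**
>
> **Initialization.** Set $w_0\equiv1$, $\eta=\varepsilon/4$, $\kappa=\min\{\delta,\varepsilon^2/(64(C+1))\}$ and $T=\lceil96C/\varepsilon^3\rceil$. Fix a grid on $[-2,C+1]$ with mesh at most $\kappa/2$, including the endpoints.
>
> **Iterate** for $t=0,\dots,T-1$.
>
> 1. Estimate every $\mathrm{adv}(A,\mathcal M_t)$ within $\varepsilon/4$ from fresh samples. If all estimates have magnitude at most $\xi+3\varepsilon/4$, return $\mathcal M_t$. Otherwise take a violating $A$ and the sign $\sigma$ of its estimate.
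> 2. Draw and store random seeds for $k$ runs of the sampler, each cut off after $\lceil2C\ln(k/\kappa)\rceil$ proposals. Let $h_t(x,y)$ be $\sigma$ times the output of $A$ when its resamples are generated with these seeds. Put $v_t=w_t+\eta h_t$.
> 3. Draw and store seeds for $R$ reference samples from the base model. Let $\theta_t(x)$ be the first grid point at which the reference average of $\mathrm{clip}(v_t(x,\cdot)-\theta)$ is within $\kappa/2$ of 1.
> 4. Define $w_{t+1}=\mathrm{clip}(v_t-\theta_t)$.
>
> If no round returns a model, return $\mathcal M_0$.

**Proof** *Normalization.* The average in Step 3 is 1-Lipschitz in $\theta$. It is at least 1 at the left endpoint and is 0 at the right endpoint, so $\theta_t(x)$ exists.

Take $R=O(C^2\kappa^{-2}\log(|\mathcal X|CT/(\kappa\varepsilon)))$. By Hoeffding's inequality and a union bound over individuals and grid points, $|Z_{t+1}(x)-1|\le\kappa$ for all $x$, except with probability $\varepsilon/(3T)$. Give the estimates in Step 1 the same failure probability.

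*Progress.* Truncate $\mathcal D^*_x$ at $C\pi_x$ and redistribute the removed mass below this cap, which is possible because $C\ge1$. This gives a law $w^*(x,\cdot)\pi_x$ with $0\le w^*\le C$. Its total variation distance from $\mathcal D_x^*$ is at most $\xi$ on average over $x$.

Take inner products with respect to $x\sim\mathcal D^*$ and $y\sim\pi_x$. The potential $\|w_t-w^*\|^2$ is initially at most $C$.

Suppose no failure has occurred and an update is made. Then $\sigma\,\mathrm{adv}(A,\mathcal M_t)\ge\xi+\varepsilon/2$. Replacing Nature by $w^*\pi$ costs at most $\xi$. Omitting the normalizer costs at most $\kappa$, and cutting off the sampler costs at most $2\kappa$. In expectation over the seeds of Step 2, it follows that
$$\mathbf E\langle h_t,w^*-w_t\rangle\ge\varepsilon/4,\qquad \mathbf E\|v_t-w^*\|^2\le\|w_t-w^*\|^2-\varepsilon^2/16.$$

Clipping gives $(v_t-\theta_t-w_{t+1})(w^*-w_{t+1})\le0$ pointwise. If normalization succeeds, then
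$$\langle v_t-w_{t+1},w^*-w_{t+1}\rangle\le\mathbf E_x[\theta_t(x)(1-Z_{t+1}(x))]\le(C+1)\kappa.$$
Expanding the square yields $\|w_{t+1}-w^*\|^2\le\|v_t-w^*\|^2+\varepsilon^2/32$.

For the analysis, stop at the first failure and set the potential to zero. Each update lowers the expected potential by at least $\varepsilon^2/32$, so the expected number of updates is at most $32C/\varepsilon^2$. By Markov's inequality, $T$ updates occur with probability at most $\varepsilon/3$. With probability at least $1-\varepsilon$, the algorithm therefore returns a model with both stated guarantees.

*Evaluation.* Given $(x,y)$, list $y$ together with all proposals and reference samples from all rounds. The stored seeds determine this polynomial-size list without reference to the weights. The values of $w_t$ on the list determine the resamples, the values of $h_t$ on the list, and $\theta_t(x)$. They therefore determine $w_{t+1}$ on the list. Evaluation needs one distinguisher call per list entry per round, and sampling needs at most $2C$ proposals in expectation. ∎

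The size of the model does not depend on $|\mathcal A|$. Taking $C=2$, $\xi=0$, and $\mathcal A$ to be all circuits of a given size proves the first row of the table in Section 1.1.

**Proposition 8 (Coverage is necessary)** *Let $C$ be a positive integer with $C<\mathrm{cov}_\xi(\mathcal F)$. Suppose a learner accesses the distinguisher as an oracle, uses at most $m_0$ samples and oracle calls in total, and outputs a sampler making fewer than $C$ oracle calls per outcome. Then its expected advantage is at least $\xi-m_0/|\mathcal X|$ for some Nature whose conditional laws lie in $\mathcal F$ and some distinguisher that ignores its view.*

**Proof** For every $\pi$ there are $F\in\mathcal F$ and $S\subseteq\mathcal Y$ with $F(S)-C\pi(S)>\xi$. Apply the minimax theorem to the finite game with payoff $\sup_{F\in\mathcal F}F(S)-C\cdot\mathbf 1[y\in S]$. We obtain a distribution on pairs $(F,S)$ with
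$$\mathbf E[F(S)]-Cp\ge\xi,\qquad p=\max_y\Pr[y\in S].$$
Draw $(F_x,S_x)$ independently for each $x$. Let individuals be uniform, let $\mathcal D^*_x=F_x$, and let $A(x,y)=\mathbf 1[y\in S_x]$.

A fresh $x$ was touched in training with probability at most $m_0/|\mathcal X|$. For an untouched $x$, run the sampler while answering 0 to all queries about $x$. Its queries about $x$ and its output name at most $C$ outcomes, all independent of $S_x$. The real run can output a member of $S_x$ only if one of these outcomes lies in $S_x$. This has probability at most $Cp$, while Nature is accepted with probability $\mathbf E[F(S)]$. Averaging fixes the instance. ∎

## 6. Autoregressive OI Models are Provers

Individuals are now $n$-bit strings, outcomes are $N$-bit strings, and distinguishers have size $s$. In (a) and (b), "polynomial" means polynomial in $n,N,s,1/\varepsilon$, and learners succeed with probability at least $2/3$.

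**Restatement of Theorem 1**

*(a) If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, every Nature has a polynomial-size autoregressive model that is $\varepsilon$-OI against all size-$s$ distinguishers. If $\mathsf{PSPACE}=\mathsf{BPP}$, an autoregressive model that is $\varepsilon$-OI against a given polynomial-size list of distinguishers can be learned in polynomial time.*

*(b) Suppose a polynomial-size autoregressive $\varepsilon$-OI model exists for every single distinguisher and every nearly i.i.d. Nature with uniform individuals. Then $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. If such a model can be learned in polynomial time, then $\mathsf{PSPACE}=\mathsf{BPP}$.*

*(c) If $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$, there is a constant $c_0$ such that the following holds for every $c\ge1$ and infinitely many $\nu$. There is a nearly i.i.d. Nature, itself an autoregressive model of size at most $\nu^{c+c_0}$, and a distinguisher of size at most $\nu^{c_0}$, whose advantage exceeds $\nu^{-c_0}$ against every autoregressive model of size $\nu^c$.*

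### 6.1. Ladders

**Definition 9 (Ladder)** *A ladder of height $L$ and degree $d$ over $\mathbb F$ is a sequence of polynomials $f_0,\dots,f_L:\mathbb F^m\to\mathbb F$, each of total degree at most $d$, satisfying*
$$f_\lambda(z)=f_{\lambda-1}(a_\lambda(z))\circ_\lambda f_{\lambda-1}(b_\lambda(z)).$$
*The polynomial $f_0$, the maps $a_\lambda,b_\lambda$, and the binary operations $\circ_\lambda$ are efficiently computable. The points $a_\lambda(z)$ and $b_\lambda(z)$ are the children of $z$ at level $\lambda$.*

**Lemma 10** *For every language in $\mathsf{PSPACE}$ and every input length $\nu$, there is a uniformly constructible ladder over every finite field of characteristic two, with $m,L,d\le\mathrm{poly}(\nu)$ independent of the field. One evaluation of $f_L$, at an efficiently computable point, decides membership.*

**Proof** Take a deterministic machine for the language. Its configurations include the input and have $S=\mathrm{poly}(\nu)$ bits, and its unique accepting configuration is its own successor. The successor relation has a polynomial-size Boolean formula. Let $R_0(u,v)$ be its arithmetization, of degree $d_0\le\mathrm{poly}(\nu)$, and define
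$$R_{k+1}(u,v)=\sum_{w\in\{0,1\}^S}R_k(u,w)R_k(w,v).$$
Each $R_k$ has degree at most $d_0$ in $u$ and at most $d_0$ in $v$. By determinism, on Boolean inputs it indicates whether $v$ is the $2^k$-th successor of $u$. Thus $R_S$ decides the language.

Pass from $R_k$ to $R_{k+1}$ by forming the product and then summing out one coordinate of $w$ at a time. Each step uses two values of the preceding polynomial. This gives a ladder with $m=3S$, $L=S(S+1)$ and $d=4d_0$. ∎

The following reduction is unconditional.

**Proposition 11 (Extraction)** *For every $L,d\ge1$ there is a field $\mathbb F$ of characteristic two and size $\mathrm{poly}(L,d)$ with the following property. For every ladder of height $L$ and degree $d$ over $\mathbb F$, there are*

- *a nearly i.i.d. Nature with $x$ uniform in $\mathbb F^m$ and $N\le\mathrm{poly}(L,d)$, whose next-bit probabilities are efficiently computable given $f_1,\dots,f_L$;*
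- *an efficient distinguisher $A$ and a number $\varepsilon\ge1/\mathrm{poly}(L,d)$;*
- *an efficient randomized oracle algorithm that, given any autoregressive $\mathcal M$ with $\mathrm{adv}(A,\mathcal M)\le\varepsilon$, computes $f_L(x)$ for uniform $x$ with probability at least $19/20$.*

We prove it in the next three subsections.

### 6.2. Constructing Nature

**Parameters.** Let $H$ be the least positive integer satisfying
$$\sqrt H\ge10^6\,\ell L^3,$$
where $q=2^\ell$ is the least power of two that is at least $16dH^4$. Since $\ell=O(\log(2dH))$, both $H$ and $q$ are polynomial in $L,d$. Write $\mathbb F=\{\alpha_1,\dots,\alpha_q\}$ and $\bar d=4dH$. Choose a power of two $\beta$ with
$$\frac1{400Lq\ell}<\beta\le\frac1{200Lq\ell}.$$

An outcome has $H$ rounds. Round $t$ consists of *table blocks* $(t,1),\dots,(t,L)$, in this order, followed by a *coin block*. Each table block has $2q\ell$ bits, and the coin block has $q/\beta$ bits.

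Let $N$ be the total length, $\gamma=1/(2N)$, and $\pi=\mathrm{Ber}(\beta)^N$. The number $N_{\rm tab}$ of table positions satisfies
$$\beta N_{\rm tab}\le H/100.\tag{1}$$

**Challenges.** The *challenge* $r_t$ is $\alpha_k$, where $k$ is congruent modulo $q$ to the position of the first 1 in the coin block. If there is no 1, set $r_t=\alpha_1$.

Under $\pi$, each value of $r_t$ has probability at most $3/q$. Indeed, the first position in a residue class has probability at most $\beta\le1/q$. Each later position has probability at most the average over the preceding $q$ positions, so these contribute at most $1/q$ in total. The block has no 1 with probability at most $e^{-q}\le1/q$.

**Audit points.** Index the positions of a table block by $(r,j,e)\in\mathbb F\times[\ell]\times\{\pm1\}$. The positions $(r,j,+1)$ and $(r,j,-1)$ are adjacent and form a *pair*. If the block contains a 1, its *audit pair* is the first pair containing a 1. The index $r$ of that pair is its *audit point* $u_{t,\lambda}$.

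**Cumulative lists.** For each level $1\le\lambda\le L$, we keep a list of points in $\mathbb F^m$, starting with $Q_{1,\lambda}=(x)$. Let $\Gamma_{t,\lambda}$ be the curve of degree less than $|Q_{t,\lambda}|$ that sends $\alpha_k$ to the $k$-th entry of $Q_{t,\lambda}$.

After round $t$, for each $\lambda\ge2$, append the children of $\Gamma_{t,\lambda}(r_t)$ to the list at level $\lambda-1$. If block $(t,\lambda)$ has an audit point, also append the children of $\Gamma_{t,\lambda}(u_{t,\lambda})$. Nothing is ever removed.

The lists used in round $t$ have at most $4H$ entries, and are efficiently computable from $x$ and the earlier rounds. The *true table*
$$g_{t,\lambda}(r)=f_\lambda(\Gamma_{t,\lambda}(r))$$
has degree at most $\bar d$.

**Nature's probabilities.** At position $i=(r,j,e)$ of block $(t,\lambda)$, put
$$\tau_i=e\cdot(-1)^{\mathrm{bit}_j(g_{t,\lambda}(r))}.$$
At coin positions, put $\tau_i=0$. Nature's next-bit probability is $p_i^*=\beta(1+\gamma\tau_i)$.

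Let $I_i=[\beta(1-\gamma),\beta(1+\gamma)]$ at table positions and $I_i=\{\beta\}$ at coin positions. Call a law *tame* if its $i$-th next-bit probability always lies in $I_i$. Each $\mathcal D^*_x$ is tame, so the next lemma shows that Nature is nearly i.i.d. From now on, $\|\cdot\|$ is the $L^2(\pi)$ norm.

**Lemma 12** *Every tame law $P$ satisfies $\pi/2\le P\le2\pi$. For tame $P,P'$ and any function $f$,*
$$|\mathbf E_Pf-\mathbf E_{P'}f|\le\gamma\sqrt H\,\|f\|.$$

**Proof** The ratio $P/\pi$ is a product of $N$ factors in $[1-\gamma,1+\gamma]$, which gives the first claim.

Under $\pi$, the conditional second moment of a factor is 1 at coin positions. At table positions it is at most $1+\beta\gamma^2/(1-\beta)\le1+2\beta\gamma^2$. By (1),
$$\|P/\pi-1\|^2\le e^{\gamma^2H/50}-1\le\gamma^2H/25.$$
The same holds for $P'$. Apply the triangle inequality and Cauchy–Schwarz. ∎

### 6.3. Constructing the Distinguisher

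Let $\Lambda$ be the least power of two that is at least $18HLN$, and set $\varepsilon=\gamma/(2\Lambda)$. The distinguisher truncates each prediction to $\lceil\log_2(N/\varepsilon)\rceil$ fractional bits. Truncating the model itself in this way changes its law by at most $\varepsilon$ in total variation. We may therefore assume that the distinguisher reads $p_i$ exactly, and that the model has advantage at most $2\varepsilon$.

**Reading the tables.** Let $\bar p_i$ be the projection of $p_i$ onto $I_i$, and write $\bar p_i=\beta(1+\gamma s_i)$, so that $|s_i|\le1$. Let $\bar{\mathcal M}$ be the tame model with next-bit probabilities $\bar p_i$.

From each table block, form a word in $\mathbb F^q$. Bit $j$ of symbol $r$ is 0 if $s_{(r,j,+1)}>0$, and is 1 otherwise. Let $\hat g_{t,\lambda}$ be the polynomial of degree at most $\bar d$ that disagrees with this word in fewer than $q/4$ places, or $\bot$ if there is none. Since $\bar d<q/2$, it is unique and efficiently computable. By construction,
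$$\hat g_{t,\lambda}\ne g_{t,\lambda}\quad\Longrightarrow\quad \tau_is_i\le0\text{ at }q/4\text{ or more positions of the block}.\tag{2}$$

**Certifying the tables.** The distinguisher works upward through the levels. At level 0, every point $z$ has the *known value* $f_0(z)$.

Block $(t,\lambda)$ is *certified* if all of the following hold:

- $\hat g_{t,\lambda}\ne\bot$;
- both children of $\Gamma_{t,\lambda}(r_t)$ have known values at level $\lambda-1$;
- combining those values with $\circ_\lambda$ gives $\hat g_{t,\lambda}(r_t)$.

A certified block gives the $k$-th entry of $Q_{t,\lambda}$ the known value $\hat g_{t,\lambda}(\alpha_k)$ at level $\lambda$. Conflicts are resolved in favor of the first assignment.

**Auditing.** If block $(t,\lambda)$ has audit pair $(r,j)$, its *score* is
$$Z_{t,\lambda}=(-1)^{\mathrm{bit}_j(g_{t,\lambda}(r))}\big(y_{(r,j,+1)}-y_{(r,j,-1)}\big).$$
A block without a 1 has score zero.

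Call block $(t,\lambda)$ *auditable* if it has an audit point, blocks $(t,1),\dots,(t,\lambda-1)$ are certified, and both children of $\Gamma_{t,\lambda}(u_{t,\lambda})$ have known values at level $\lambda-1$. Let $\phi$ be the sum of the scores of the auditable blocks, with $g_{t,\lambda}(u_{t,\lambda})$ computed from those known values.

To penalize predictions outside $I_i$, let
$$\chi=\sum_{i=1}^N\mathrm{sgn}(p_i-\bar p_i)\,(p_i-y_i),\qquad \mathrm{sgn}(0)=0.$$
The distinguisher is
$$A=\frac12+\frac{\phi+8HL\chi}{\Lambda}.$$
It is efficient. It takes values in $[0,1]$ because $|\phi|\le HL$ and $|\chi|\le N$.

### 6.4. Analysis

Fix the model, so that every quantity above is a function of $(x,y)$. Round $t$ is *$\lambda$-good* if $\hat g_{t,\lambda'}=g_{t,\lambda'}$ for all $1\le\lambda'\le\lambda$. Every round is 0-good. We compare $\phi$ with the ideal statistic
$$\psi=\sum_{t=1}^H\sum_{\lambda=1}^L\mathbf 1[\text{round }t\text{ is }(\lambda-1)\text{-good}]\cdot Z_{t,\lambda}.$$
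The key point is that their distance does not grow with $H$.

**Lemma 13 (Few audits are spoiled)** *For every $x$, $\|\phi-\psi\|\le2L^2$.*

**Proof** Call an outcome *sound* if no decoded polynomial $\hat g_{t,\lambda}\ne g_{t,\lambda}$ agrees with $g_{t,\lambda}$ at $r_t$. Both polynomials are determined before the coin block of round $t$. Hence
$$\pi(\text{not sound})\le HL\cdot\frac{3\bar d}{q}\le\frac{3L}{4H^2}.$$

Fix a sound outcome. By induction on the level, all known values are correct, and every certified block has $\hat g_{t,\lambda}=g_{t,\lambda}$. Thus every term of $\phi$ occurs in $\psi$ with the same value.

*Claim.* If $\hat g_{t,\lambda}=g_{t,\lambda}$ and at least $\lambda-1$ rounds after $t$ are $(\lambda-1)$-good, then block $(t,\lambda)$ is certified.

For $\lambda=1$ this is immediate. For $\lambda>1$, let $t'$ be the first $(\lambda-1)$-good round after $t$. At least $\lambda-2$ rounds after $t'$ are $(\lambda-2)$-good, so block $(t',\lambda-1)$ is certified by induction. Its list contains both children of $\Gamma_{t,\lambda}(r_t)$, because lists never shrink. Their known values are correct, so the check succeeds. This proves the claim.

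Now suppose that round $t$ is $(\lambda-1)$-good, that at least $\lambda-1$ such rounds follow it, and that block $(t,\lambda)$ has an audit point. The claim certifies blocks $(t,1),\dots,(t,\lambda-1)$. For $\lambda>1$, it also certifies block $(t',\lambda-1)$, whose list contains the children of $\Gamma_{t,\lambda}(u_{t,\lambda})$. For $\lambda=1$, the values of those children are known directly. So block $(t,\lambda)$ is auditable.

At level $\lambda$, then, only the last $\lambda-1$ of the $(\lambda-1)$-good rounds can contribute to $\psi-\phi$. This gives $|\phi-\psi|\le L^2/2$ on sound outcomes. On every outcome, $|\phi-\psi|\le2HL$. Therefore
$$\|\phi-\psi\|^2\le L^4/4+3L^3\le4L^4.\qquad∎$$

Write $\mathbf E_*$, $\mathbf E_{\mathcal M}$ and $\mathbf E_{\bar{\mathcal M}}$ for expectations with $x$ uniform and $y$ drawn from Nature, $\mathcal M$ and $\bar{\mathcal M}$, respectively. Let $B$ be the number of rounds that are not $L$-good.

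**Lemma 14 (Wrong tables are costly)**
$$\mathbf E_*\psi-\mathbf E_{\bar{\mathcal M}}\psi\ \ge\ \gamma\left(\frac{\mathbf E_{\bar{\mathcal M}}B-H/50}{1600L\ell}-\sqrt H\right).$$

**Proof** For a position $i$ in block $(t,\lambda)$, let $c_i$ indicate that round $t$ is $(\lambda-1)$-good and that no earlier pair of this block contains a 1. At coin positions, put $c_i=0$. Then
$$\psi=\sum_ic_i\tau_iy_i.$$
Both $c_i$ and $\tau_i$ are determined by $(x,y_{<i})$. The two positions of a pair have equal $c_i$ and opposite $\tau_i$, so $\sum_ic_i\tau_i=0$ on every outcome. Taking conditional expectations bit by bit gives
$$\mathbf E_*\psi=\beta\gamma\,\mathbf E_*\sum_ic_i,\qquad \mathbf E_{\bar{\mathcal M}}\psi=\beta\gamma\,\mathbf E_{\bar{\mathcal M}}\sum_ic_i\tau_is_i.$$

By (1), $0\le\beta\sum_ic_i\le H$. By Lemma 12, its expectations under the two laws differ by at most $\gamma H^{3/2}\le\sqrt H$. Hence
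$$\mathbf E_*\psi-\mathbf E_{\bar{\mathcal M}}\psi\ge\beta\gamma\,\mathbf E_{\bar{\mathcal M}}\sum_ic_i(1-\tau_is_i)-\gamma\sqrt H.$$
Every summand on the right is nonnegative.

In a round that is not $L$-good, consider the first block that is decoded incorrectly. If it contains no 1, then $c_i=1$ throughout the block, and by (2) it contributes at least $q/4$ to the sum. By (1), the expected number of table blocks containing a 1 is at most $(1+\gamma)H/100\le H/50$.

The expected sum is therefore at least $(q/4)(\mathbf E_{\bar{\mathcal M}}B-H/50)_+$. The lemma follows from $\beta q/4\ge1/(1600L\ell)$. ∎

**Lemma 15 (Leaving the intervals does not help)** $\ \Lambda\cdot\mathrm{adv}(A,\mathcal M)\ge\mathbf E_*\phi-\mathbf E_{\bar{\mathcal M}}\phi$.

**Proof** Let $U=\mathbf E_*\sum_i|p_i-\bar p_i|$. Under $\mathcal M$, each term of $\chi$ has conditional mean zero. Under Nature, its conditional mean is $\mathrm{sgn}(p_i-\bar p_i)(p_i-p_i^*)$. This is at least $|p_i-\bar p_i|$, because $p_i^*\in I_i$. So $\mathbf E_*\chi-\mathbf E_{\mathcal M}\chi\ge U$.

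Couple $\mathcal M$ and $\bar{\mathcal M}$ until their first disagreement. Their average total variation distance is at most $\mathbf E_{\bar{\mathcal M}}\sum_i|p_i-\bar p_i|$. This is at most $4U$, since Lemma 12 gives $\bar{\mathcal M}(\cdot\mid x)\le4\mathcal D^*_x$. Thus $|\mathbf E_{\mathcal M}\phi-\mathbf E_{\bar{\mathcal M}}\phi|\le8HLU$, which the term $8HL\chi$ offsets. ∎

**Proof of Proposition 11** By Lemmas 12 and 13, the expectations of $\phi-\psi$ under Nature and $\bar{\mathcal M}$ differ by at most $2L^2\gamma\sqrt H$. Combining this with Lemmas 14 and 15,
$$\gamma=2\varepsilon\Lambda\ \ge\ \gamma\left(\frac{\mathbf E_{\bar{\mathcal M}}B-H/50}{1600L\ell}-3L^2\sqrt H\right).$$
If $\mathbf E_{\bar{\mathcal M}}B>H/25$, the choice of $H$ makes the expression in parentheses larger than $9L^2\sqrt H>1$, a contradiction. So $\mathbf E_{\bar{\mathcal M}}B\le H/25$.

On input $x$, the algorithm samples $y$ from $\bar{\mathcal M}(\cdot\mid x)$, chooses a uniform round $t$, and outputs $\hat g_{t,L}(\alpha_1)$. In an $L$-good round, this equals $f_L(x)$. Allowing error $1/100$ for sampling with fair bits, the success probability is at least $19/20$. ∎

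### 6.5. Completing the Equivalence

**Self-correction.** Suppose a randomized procedure computes a degree-$d$ polynomial on uniform inputs with error at most $1/12$. To evaluate the polynomial at $z$, choose a uniform direction $v$ and run the procedure on $z+\alpha v$ for every $\alpha\ne0$.

Each of these points is uniform. By Markov's inequality, with probability at least $2/3$ at most a quarter of the answers are wrong. Decoding then recovers the restriction to the line, and hence the value at $z$. Repeating, taking a majority and fixing the random bits yields, with overwhelming probability, a circuit that is correct everywhere. Its size is a fixed polynomial multiple of the size of the procedure.

**Truncated ladders.** Take the ladder of Lemma 10 for a $\mathsf{PSPACE}$-complete language at input length $\nu$. For $1\le\lambda\le L$, the sequence $f_0,\dots,f_\lambda,f_\lambda,\dots,f_\lambda$, padded to height $L$, is also a ladder. Let $\mathcal D^{(\lambda)}$ and $A^{(\lambda)}$ be its Nature and distinguisher.

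These instances share one field and one value of $\varepsilon$. Given circuits for $f_0,\dots,f_{\lambda-1}$, we can evaluate $f_\lambda$, and hence the next-bit probabilities of $\mathcal D^{(\lambda)}$.

**Proof of Theorem 1(b)** A polynomial-size OI model for $(\mathcal D^{(L)},A^{(L)})$ gives a polynomial-size circuit for $f_L$, by extraction and self-correction. So $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

Given a polynomial-time learner, we construct circuits for $f_1,\dots,f_L$ in order. At stage $\lambda$, use the earlier circuits to sample $\mathcal D^{(\lambda)}$ with negligible error. Run the learner with $A^{(\lambda)}$ and apply extraction.

Since we can already evaluate $f_\lambda$, we can estimate the error of the extracted procedure. With overwhelming probability, polynomially many attempts identify one with error at most $1/12$, and we self-correct it. The size of the new circuit is bounded in terms of the learner's running time, independently of the earlier circuits. All $L$ stages therefore take polynomial time, and $\mathsf{PSPACE}=\mathsf{BPP}$. ∎

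**Proof of Theorem 1(c)** Fix $c$. By the preceding argument, for infinitely many $\nu$ there is a $\lambda$ for which no model of size $\nu^c$ has advantage at most $\varepsilon$ on $(\mathcal D^{(\lambda)},A^{(\lambda)})$. Take the least such $\lambda$.

Extraction and self-correction give circuits of size $\mathrm{poly}(\nu)\cdot\nu^c$ for $f_1,\dots,f_{\lambda-1}$. Hence $\mathcal D^{(\lambda)}$ is an autoregressive model of size $\mathrm{poly}(\nu)\cdot\nu^c$. These polynomial factors, the size of $A^{(\lambda)}$, and $1/\varepsilon$ are all independent of $c$. ∎

**Proof of Theorem 1(a)** We run the multiplicative weights algorithm of Dwork et al. (2022) in polynomial space. Assume $\varepsilon\le1$ is a power of two, and put $\eta=\varepsilon/8$ and $W_0\equiv1$.

Let $G_t(\cdot\mid x)$ be proportional to $W_t(x,\cdot)$. Let $\mathcal M_t$ use the next-bit probabilities of $G_t$, truncated to $\lceil\log_2(4N/\varepsilon)\rceil$ fractional bits. The two laws are within $\varepsilon/4$ in total variation.

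Suppose $\sigma_t\,\mathrm{adv}(A_t,\mathcal M_t)\ge\varepsilon/2$ for some distinguisher $A_t$ and sign $\sigma_t$. Set
$$h_t(x,y)=\sigma_tA_t(x,y;V_{\mathcal M_t}(x,y)),\qquad W_{t+1}=W_t\cdot(1+\eta h_t).$$
The average KL divergence from Nature to $G_t$ falls by
$$\mathbf E_{\mathcal D^*}\ln(1+\eta h_t)-\mathbf E_x\ln\big(1+\eta\,\mathbf E_{G_t(\cdot\mid x)}h_t\big)\ \ge\ \eta\varepsilon/4-\eta^2=\varepsilon^2/64.$$
It is initially at most $N$, so there are at most $64N/\varepsilon^2$ updates.

Given the list of pairs $(A_t,\sigma_t)$, a prediction of $\mathcal M_t$ is computed by summing $W_t$ over completions of a prefix. Each weight is computed from predictions of earlier models. The weights are binary fractions of polynomial length, and the recursion has polynomial depth. So the computation uses polynomial space.

If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, hard-wiring the list gives a polynomial-size model. If $\mathsf{PSPACE}=\mathsf{BPP}$, a circuit for each $\mathcal M_t$ can be constructed efficiently, with overwhelming probability, by amplifying and fixing random bits. The learner estimates each advantage within $\varepsilon/4$ from fresh samples. It stops if every estimate has magnitude at most $3\varepsilon/4$, and otherwise performs the update. ∎

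## References

G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen, and L. Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.

Y.-H. Chen, K.-M. Chung, and J.-J. Liao. On the complexity of simulating auxiliary input. In *EUROCRYPT*, 2018.

C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In *STOC*, 2021.

C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Beyond Bernoulli: Generating random outcomes that cannot be distinguished from Nature. In *ALT*, 2022.

G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

L. Fortnow and R. V. Vohra. The complexity of forecast testing. *Econometrica*, 2009.

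P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 1992.

U. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

R. Impagliazzo and A. Wigderson. Randomness vs time: Derandomization under a uniform assumption. *Journal of Computer and System Sciences*, 2001.

C.-C. Lin, A. Jaech, X. Li, M. R. Gormley, and J. Eisner. Limitations of autoregressive models and their alternatives. In *NAACL*, 2021.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

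L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 2007.

L. R. Welch and E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
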